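# A Tight Generalization Bound for Rotation-Equivariant Networks on Band-Limited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bound of Behboodi, Cesa and Cohen asks for about $R^2/\gamma^2$ samples, where $R$ bounds the Fourier norms of the layers and $\gamma$ is the normalized margin. We determine how far this can be improved for the closed subgroups $H$ of $\mathrm O(2)$, on data that rotate with frequencies at most $F$. For ReLU networks of fixed, sufficiently large depth and channel count, the sample complexity is
$$\min\left\{|H|,\ R^2/\gamma^2,\ F^{3/4}(R/\gamma)^{1/2},\ F\gamma^{-2/3}\right\}$$
up to logarithms, provided $R$ is at least a fixed, arbitrarily small power of this quantity. Capacity therefore stops growing with the group at $|H|\approx F\gamma^{-2/3}$, and three hidden layers attain the exponent $2/3$. We also locate a transition in depth. The exponent moves from $2/3$ to $1$ at depth $L\asymp\log(1/\gamma)$, after which its distance from $1$ is of order $\log(1/\gamma)/L$.

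## 1 Introduction

A rotation-equivariant network is usually built on a finite group $\mathrm C_N$ or $\mathrm D_N$ that stands in for a continuous symmetry. Enlarging this group adds irreducible representations (irreps), each with its own weights. Behboodi, Cesa and Cohen [BCC22] bound the generalization error by a sum of norms over these irreps. For well-conditioned layers with a fixed number of channels, this sum is proportional to $|H|$, so the bound diverges in the continuous limit.

Their experiments involve a quantity that has no separate role in their bound: the largest frequency $F$ with which the data rotate. They observe that the effect of enlarging the group saturates, and that it does so earlier for small $F$. This suggests that only the low frequencies should be counted. However, ReLU creates frequencies absent from the input, and later layers can use them. We ask how many frequencies a norm-bounded network can really use.

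**Contributions.** We prove matching upper and lower bounds on the sample complexity in terms of the group size, the data bandwidth, the Fourier norm and the margin. The lower bound uses a fixed network that turns a low-frequency input into a high-frequency tone of the input's choice. The tone has nearly the largest possible amplitude, and one more layer stores a label at each frequency. The upper bound rests on an estimate for ReLU in Sobolev norms of order $1+\varepsilon$, with constant $1+O(\varepsilon^2)$. This quadratic dependence also gives the sharp rate of the transition in depth.

## 2 Related Works

**Equivariant networks.** The bound of [BCC22] adapts the perturbation analysis of [NBS18] to the Fourier domain. Behboodi and Cesa [BC24] give tight dimension-free bounds for one hidden layer in terms of filter norms, but their extension to deeper networks grows polynomially with the group size. The VC-dimension bounds of [PS22, SLS24] do not use the margin or the bandwidth of the data.

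**Generalization error for neural networks.** Parameter counting [LS20] gives sample complexity $\tilde O(|H|)$ in our setting, and we use this technique after discarding most frequencies. Spectral norms alone do not give width-free bounds for fully connected networks [VSS22]. Shamir's recent width-free bound [Sha26] specializes here to $\tilde O(R^4/\gamma^4)$. Our layers are also those of Fourier neural operators, for which [KK22] gives Rademacher bounds, [ST24] treats the linear case, and [LST24] bounds discretization errors. To our knowledge, neither the last two terms of our formula nor the transition in depth was known.

**Tools.** The absolute value is bounded on $L^2$-Sobolev spaces exactly for orders below $3/2$ [BM91, Osw92]. The source of our exponent is thus classical, as is the use of the vanishing mean of $u'$ between zeros of $u$. We need control of the constants at both ends of $[1,3/2)$, uniformly over $\mathrm C_N$, and give a complete proof. Our constructions borrow the conversion of a delay into a frequency from chirp radar [Cap71], repeated folding from [Tel16], and the classical device of turning a vector by many small projections.

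## 3 Background

### 3.1 Preliminaries and notation

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=\exp(2\pi it)$ and $\sigma(t)=\max(t,0)$. We assume $0<\gamma\le1/3$ and put $\ell=\log(1/\gamma)$. The letter $C$ denotes absolute constants that may change between occurrences, and subscripts indicate dependence on parameters.

Labels are $\pm1$. The margin loss is $\mathcal L_\gamma(f)=\mathbb P(yf(x)\le\gamma)$, its empirical version on $m$ samples is $\hat{\mathcal L}_\gamma$, and $\mathcal L=\mathcal L_0$. Inputs $x_1,\dots,x_n$ are *shattered with margin $\gamma$* if for every $y\in\{\pm1\}^n$ some hypothesis has $y_if(x_i)>\gamma$ for all $i$. The largest such $n$ is $\mathrm{fat}_\gamma$.

### 3.2 Equivariant neural networks

Let $H$ be $\mathrm C_N$, $\mathrm D_N$, $\mathrm{SO}(2)$ or $\mathrm O(2)$. A signal with $c$ channels is an element of $L^2(H;\mathbb R^c)$, with normalized Haar measure. The group acts by left translation.

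**Example.** Identify $\mathrm{SO}(2)$ with $\mathbb T$ and $\mathrm C_N$ with the grid $\{j/N\}$. An equivariant linear map $W$ multiplies the $k$-th Fourier coefficient by a matrix $\widehat W(k)$, where $\widehat W(-k)=\overline{\widehat W(k)}$ and $\|W\|_2=\sup_k\|\widehat W(k)\|_2$. On $\mathrm C_N$ we represent frequencies by $|k|\le N/2$. Let $P_{>K}$ project onto the frequencies $|k|>K$. A signal has *bandwidth $F$* if $P_{>F}x=0$.

**General model.** If $H$ contains a reflection $r$, let $H_0$ be its rotation subgroup. The map $u\mapsto2^{-1/2}(u(h),u(hr))_{h\in H_0}$ is an isometry onto signals on $H_0$ with twice as many channels. It commutes with $\sigma$ and with rotations, and we use it to define frequencies on $H$.

Inputs have bandwidth $F\in\mathbb N$ and norm at most $1$. A network computes
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1},$$
where the $W_l$ are equivariant and $W_L$ is an invariant linear functional. The norm used in [BCC22] is
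$$\|W\|_{\mathcal F}^2=\sum_{\psi,i,j}\|\widehat W(\psi,i,j)\|_F^2/\dim_\psi ,$$
a sum over the blocks that connect copies $i,j$ of each irrep $\psi$. Here $\dim_\psi\le2$, so the Hilbert–Schmidt norm $\|W\|_F$ satisfies $\frac12\|W\|_F^2\le\|W\|_{\mathcal F}^2\le\|W\|_F^2$.

Our hypotheses are the networks with $L\ge2$ layers and at most $c$ channels throughout, such that $\|W_l\|_2\le1$ and $\|W_l\|_{\mathcal F}\le R$. We allow $R\in[2,\infty]$. By homogeneity, $\gamma$ is the margin divided by the input radius and the product of the spectral norms.

## 4 Tight margin bounds

Define
$$\Lambda=\min\left\{|H|,\ \frac{R^2}{\gamma^2},\ F^{3/4}\Big(\frac R\gamma\Big)^{1/2},\ \frac F{\gamma^{2/3}}\right\}.$$

**Theorem 4.1 (Fixed depth).**

(a) Let $\Gamma=c^2(C\ell)^{2L}\log(F/\gamma)\,\Lambda$. Then $\mathrm{fat}_\gamma\le2\Gamma$. For every distribution, with probability at least $1-\delta$ all hypotheses satisfy
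$$\mathcal L(f)\le\hat{\mathcal L}_\gamma(f)+\sqrt{\frac{\Gamma+\log(1/\delta)}{2m}} .$$

(b) For every integer $s\ge1$ there is $C_s$ with the following property. Let $L\ge2s+2$, $c\ge C_s$ and $\gamma\le1/C_s$, and suppose that $R^2\ge\Lambda^{1/s}$ or $\Lambda\le F$. Then
$$\mathrm{fat}_\gamma\ge\frac{\Lambda}{C_s}\ \text{ for infinite }H,\qquad \mathrm{fat}_\gamma\ge\frac{\Lambda}{C_s\,\ell^{4s+4}}\ \text{ for finite }H .$$
Moreover, some $H$-invariant distribution satisfies, for all $m$,
$$\mathbb E\sup_f\big(\mathcal L(f)-\hat{\mathcal L}_\gamma(f)\big)\ge\tfrac14\min\Big\{1,\sqrt{\mathrm{fat}_\gamma/m}\Big\}.$$

Taking $s=1$ and $R=\infty$, the sample complexity under spectral norm constraints alone is $\tilde\Theta(\min\{|H|,F\gamma^{-2/3}\})$ at every fixed depth $L\ge4$. The next theorem lets the depth grow.

**Theorem 4.2 (Transition in depth).** Let $H$ be infinite and $R=\infty$. Fix $F$, $c\ge C$ and $\lambda>0$, and let $L=\lceil\lambda\log(1/\gamma)\rceil$. Every limit point $\alpha$ of $\log\mathrm{fat}_\gamma/\log(1/\gamma)$ as $\gamma\to0$ satisfies
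$$\frac23+\frac\lambda C\le\alpha\le\frac23+C\lambda\log\frac1\lambda\quad\text{if }\lambda\le\tfrac12,\qquad\qquad 1-\frac C\lambda\le\alpha\le1-\frac1{C\lambda}\quad\text{if }\lambda\ge\tfrac12 .$$

Both theorems come down to the largest amplitude that a hidden feature can have at frequency $K$. At fixed depth it is about $(F/K)^{3/2}$, and at large depth about $F/K$. We state the main steps here and prove them in the supplementary material.

### 4.1 Spectral decay and covering

Let $\tau(K)$ be the supremum of $\|P_{>K}h_l\|$ over all inputs, all $l<L$, and all networks with $\|W_l\|_2\le1$. Clearly $\tau\le1$.

**Lemma 4.3 (Spectral decay).** There is an absolute $C_0\ge1$ such that, for $0\le\varepsilon<1/2$ and $K>0$,
$$\tau(K)\le3A_\varepsilon^L\,(F/K)^{1+\varepsilon},\qquad A_\varepsilon=1+\frac{C_0\varepsilon^2}{(1-2\varepsilon)^2}.$$

Take $\varepsilon=\frac12-\frac1{2\ell}$. If $0<n\le F/\gamma$, then $(n/F)^{1/(2\ell)}\le2$. Hence, for such $n$ and all $K\ge n$,
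$$\tau(K)\le(C\ell)^{2L}\,\frac nK\Big(\frac Fn\Big)^{3/2}.\tag{1}$$

**Lemma 4.4 (Covering).** Suppose that $K\ge1$ and $\min\{1,R\sqrt{2/K}\}\,\tau(K)\le\gamma/(8L)$. Then the hypotheses have a $\gamma/2$-cover in the uniform norm whose logarithmic size is at most $CLc^2K\log(LF/\gamma)$.

### 4.2 Shattering by frequency synthesis

We store a complex signal in two real channels. Let $H$ be $\mathrm C_N$ or $\mathrm{SO}(2)$, and let the inputs $x_k$ be indexed by $n$ distinct frequencies. We say that layers $W_1,\dots,W_l$ *produce $n$ tones of amplitude $a$ and error $\xi$* if
$$\|Vh_l(x_k)-a\zeta_k\,e(k\theta)\|\le a\xi\quad\text{for all }k.$$
Here $|\zeta_k|=1$, and $V$ is a matrix of norm at most $1$, applied pointwise. The case $l=0$ is allowed.

**Lemma 4.5 (Lookup).** Suppose $l$ layers produce $n$ tones of amplitude $a$ and error $1/4$, and let $L\ge l+2$. Then the $x_k$ can be shattered with margin $a\min\{1,R/\sqrt n\}/C$ by choosing the remaining layers. These have at most eight output channels, spectral norms at most $1$, and Hilbert–Schmidt norms at most $R/\sqrt2$.

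**Lemma 4.6 (Synthesis).** Let $s,Q_0\ge1$ be integers, let $Q\ge2$ be even, and put $n=(Q_0Q)^s$. On $\mathrm{SO}(2)$ there are $2s$ layers that produce $n$ tones with frequencies in $[0,2n)$, amplitude $a\ge Q^{-3s/2}/C_s$ and error $1/8$. In addition:

- the inputs have bandwidth $Q_0^s$ and satisfy $|x_k(\theta)|\le1$ everywhere;
- there are at most $C_s$ channels;
- $\|W_l\|_2\le1$, $\|W_l\|_F^2\le n^{1/s}/2$, and $\widehat W_l(k)=0$ for $|k|>C_sn$.

The idea is that a rectified cosine contains all even harmonics, which a filter can reshape into a chirp $e(qx^2)$. Two cosines with different phases give two chirps with a relative delay. The next ReLU layer multiplies one chirp by the conjugate of the other, which leaves a tone whose frequency is proportional to the delay.

**Remarks on the generalization error.** In the worst case, capacity saturates at group order about $F\gamma^{-2/3}$, well beyond the Nyquist order $2F$ of the data. Even for $F=1$, where the inputs have bounded dimension, no valid bound can be polylogarithmic in both $|H|$ and $1/\gamma$.

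**Comparison to [BCC22].** For fixed $L$ and $c$, their bound is $\tilde O(\sqrt{R^2/(\gamma^2m)})$. Theorem 4.1 shows that it is optimal up to logarithms while $R^2/\gamma^2\le\min\{F,|H|\}$. Once $R^2/\gamma^2$ exceeds $F$, it can be replaced by $(R^2/\gamma^2)^{1/4}F^{3/4}$. Once $R^2\ge F\gamma^{-2/3}$, the Fourier norm can be dropped altogether.

## 5 Conclusion

We determined the sample complexity of rotation-equivariant ReLU networks on band-limited data up to logarithms, and the depth at which its margin exponent changes. These are worst-case results at a fixed number of channels. They do not predict the errors of the trained networks in [BCC22], whose experiments fix the total width instead. We have not determined the optimal dependence on $c$, the case $L=3$, or the case of bounded $R$ with $\Lambda\gg F$. Theorem 4.2 also leaves a factor $\log(1/\lambda)$ open for small $\lambda$.

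# Supplementary Material

## A Proof of Theorem 4.1(a)

By the isometry of Section 3.2, we may assume that $H$ is $\mathrm C_N$ or $\mathrm{SO}(2)$, with at most $2c$ channels and $\sum_{k\ge0}\|\widehat W_l(k)\|_F^2\le2R^2$.

### A.1 A projection estimate

On real $L^2(\mathbb T)$, let $\Delta_0$ project onto $|k|\le F$. For $j\ge1$, let $\Delta_j$ project onto $2^{j-1}F<|k|\le2^jF$. Put
$$\|v\|_\varepsilon^2=\sum_{j\ge0}4^{\varepsilon j}\|\Delta_jv\|^2 ,$$
summed over channels if there are several. For an open set $E\subsetneq\mathbb T$ with component arcs $I$, define
$$T_Ev=\sum_I\mathbf 1_I\,(v-v_I),$$
where $v_I$ is the mean of $v$ on $I$. This is an orthogonal projection on $L^2$.

**Lemma A.1.** If $T$ is $T_E$ or $\mathrm{Id}-T_E$, then $\|Tv\|_\varepsilon^2\le A_\varepsilon\|v\|_\varepsilon^2$ for $0\le\varepsilon<1/2$.

*Proof.* We first show that
$$\|\Delta_jT\Delta_i\|_2\le C\,2^{-|i-j|/2}\qquad(i\ne j).\tag{2}$$
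It suffices to treat $T=T_E$ and, by self-adjointness, $j>i$. Let $v$ have bandwidth $M=2^iF$, so that $\|v'\|\le2\pi M\|v\|$. Put $w=T_Ev$.

On each arc $I$, the function $w$ has a zero and $w'=v'$. Hence $\sup_Iw^2\le2\int_I|wv'|$, and
$$\sum_I\sup_Iw^2\le2\|w\|\|v'\|\le4\pi M\|v\|^2 .$$
Let $t=1/(2^{j+1}F)$. If $[\theta,\theta+t]$ lies in one arc, then $w(\theta+t)-w(\theta)=v(\theta+t)-v(\theta)$. For all other $\theta$, bound the squared difference by $2w(\theta)^2+2w(\theta+t)^2$. The first term vanishes unless $\theta$ lies in an arc and within $t$ of its right endpoint. The second behaves in the same way for left endpoints. Therefore
$$\|w(\cdot+t)-w\|^2\le t^2\|v'\|^2+4t\sum_I\sup_Iw^2\le C\,2^{i-j}\|v\|^2 .$$
The frequencies of $\Delta_j$ satisfy $|e(kt)-1|^2\ge2$, so (2) follows from Parseval's identity.

Now fix $J$, and put $D=\sum_j2^{\varepsilon\min(j,J)}\Delta_j$ and $S=DTD^{-1}$. The block $\Delta_j(S-T)\Delta_i$ is $\Delta_jT\Delta_i$ times a scalar of modulus at most $2^{\varepsilon|i-j|}-1$. Blocks with a given value of $j-i$ have orthogonal domains and orthogonal ranges. Summing over this value gives
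$$\|S-T\|_2\le C\sum_{n\ge1}(2^{\varepsilon n}-1)2^{-n/2}\le\frac{C\varepsilon}{1-2\varepsilon}.$$

Since $S^2=S$, splitting $L^2$ into the range of $S$ and its orthogonal complement gives $S=\begin{pmatrix}\mathrm{Id}&X\\0&0\end{pmatrix}$. As $T=T^*$,
$$\|S\|_2^2=1+\|X\|_2^2=1+\|S-S^*\|_2^2\le1+4\|S-T\|_2^2\le A_\varepsilon .$$
Thus $\|DTv\|^2\le A_\varepsilon\|Dv\|^2$. Let $J\to\infty$. ∎

### A.2 Proof of Lemma 4.3

Let $u$ be a scalar absolutely continuous function with $u'\in L^2$, and put $E=\{u>0\}$. If $E=\mathbb T$, then $\sigma(u)=u$. Otherwise $u$ vanishes at both ends of each arc of $E$, so $u'$ has mean zero there and $\sigma(u)'=\mathbf 1_Eu'=T_Eu'$. Applying Lemma A.1 to each channel gives
$$\|\sigma(u)'\|_\varepsilon\le A_\varepsilon^{1/2}\|u'\|_\varepsilon .\tag{3}$$
The frequencies of $\Delta_j$ satisfy $2^j\ge|k|/F$, so also
$$\|P_{>K}u\|\le(2\pi K)^{-1}(F/K)^\varepsilon\|u'\|_\varepsilon .\tag{4}$$

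On $\mathrm{SO}(2)$, each $W_l$ commutes with differentiation and with every $\Delta_j$. Moreover $\|x'\|_\varepsilon\le2\pi F$. By (3), $\|h_l'\|_\varepsilon\le2\pi FA_\varepsilon^{l/2}$, and (4) proves the lemma in this case.

On $\mathrm C_N$, let $\Pi u$ be the piecewise linear interpolant of the values of $u$ on the grid. We use three facts.

1. For $u$ on $\mathbb T$ as above, $(\Pi u)'$ is the cellwise mean of $u'$. It therefore equals $(\mathrm{Id}-T_E)u'$ with $E=\mathbb T\setminus\mathrm C_N$.
2. Each $W_l$ is a combination of grid translations. The same formula defines an equivariant contraction on $\mathbb T$ that commutes with $\Pi$. Hence $\Pi h_l=\Pi\sigma(W_l\Pi h_{l-1})$.
3. The input is the restriction of a real trigonometric polynomial of bandwidth $F$ and norm at most $1$. If the frequency $N/2$ occurs, split its coefficient equally between $\pm N/2$.

Lemma A.1 and (3) now give $\|(\Pi h_l)'\|_\varepsilon\le2\pi FA_\varepsilon^{l+1/2}$. For $|k|\le N/2$, the $k$-th Fourier coefficient of $\Pi h_l$ is that of $h_l$ multiplied by $\big(\frac{\sin(\pi k/N)}{\pi k/N}\big)^2\ge4/\pi^2$. Hence $\|P_{>K}h_l\|\le3\|P_{>K}\Pi h_l\|$, and we conclude by (4). ∎

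### A.3 Proof of Lemma 4.4

Put $K_1=24LF/\gamma$. Lemma 4.3 with $\varepsilon=0$ gives $\tau(K_1)\le\gamma/(8L)$.

In each layer, delete the block of frequency $k\ge0$ if $k>K_1$, or if $k>K$ and $\|\widehat W_l(k)\|_2\le R\sqrt{2/K}$. At most $2K+1$ blocks remain. Round each to a $\gamma/(8L)$-net inside the unit ball of the spectral norm, using real matrices at the frequencies $0$ and $N/2$. Such a net needs at most $(1+16L/\gamma)^{8c^2}$ points.

The resulting layer $\tilde W_l$ is a contraction, and on the original features
$$\|(W_l-\tilde W_l)h_{l-1}\|\le\tau(K_1)+\min\{1,R\sqrt{2/K}\}\,\tau(K)+\frac\gamma{8L}\le\frac{3\gamma}{8L}.$$
These errors add over the layers, so the output changes by less than $\gamma/2$. Each new layer is described by at most $2K+1$ pairs consisting of a frequency in $[0,K_1]$ and a net point. This gives the stated size. ∎

### A.4 Completing the proof

If $\Lambda=|H|$, take $K=|H|$, for which $\tau(K)=0$. Otherwise take $K=128L^2(C\ell)^{2L}\Lambda$, with $C\ge1$ as in (1). Using (1) with $n=\Lambda$,
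$$R\sqrt{2/K}\le\frac R{8L\sqrt\Lambda},\qquad\tau(K)\le\frac1{8L}\Big(\frac F\Lambda\Big)^{3/2}.$$
By the definition of $\Lambda$, one of the numbers $R/\sqrt\Lambda$, $(F/\Lambda)^{3/2}$ and their product equals $\gamma$. So Lemma 4.4 applies. After enlarging $C$, it gives a cover of logarithmic size at most $\Gamma$.

Different labelings of a shattered set need different cover elements, so $\mathrm{fat}_\gamma\le2\Gamma$. If $g$ covers $f$, then $\mathcal L(f)\le\mathcal L_{\gamma/2}(g)$ and $\hat{\mathcal L}_{\gamma/2}(g)\le\hat{\mathcal L}_\gamma(f)$. Hoeffding's inequality and a union bound over $g$ finish the proof. ∎

## B Proof of Theorem 4.1(b)

### B.1 Proof of Lemma 4.5

Given the labels, let $P_\pm$ project complex signals onto the frequencies labeled $\pm1$. Put $\rho(z)=|\operatorname{Re}z|+|\operatorname{Im}z|$. This norm is a sum of four ReLUs, and $|z|\le\rho(z)\le\sqrt2|z|$. Define
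$$g(x)=\int_H\rho(P_+Vh_l)-\int_H\rho(P_-Vh_l).$$
Write $Vh_l(x_k)=a(\zeta_ke(k\theta)+w)$ with $\|w\|\le1/4$. Then
$$y_kg(x_k)\ge a\big(1-\sqrt2\|P_+w\|-\sqrt2\|P_-w\|\big)\ge a(1-2\|w\|)\ge a/2 .$$

The map from $h_l$ to the eight preactivations has norm at most $\sqrt2$ and rank at most $2n$. Multiply it by $\frac14\min\{1,R/\sqrt n\}$, and divide the output functional by $\sqrt8$. This settles $L=l+2$. For larger $L$, store the two nonnegative integrals as constant signals. Copy them through layers of norm $1$ and rank $2$ before subtracting. ∎

### B.2 Chirps and frequency multiplication

We work on $\mathbb T$. A *block* alternates equivariant linear maps with ReLU layers, and begins and ends with a linear map. When blocks are composed, the adjacent linear maps merge. Blocks are positively homogeneous, so it suffices to describe them on inputs of amplitude $1$.

We use the universal approximation theorem [LLPS93]: a continuous function of $z$ on a compact subset of Euclidean space is a uniform limit of functions $V\sigma(U(1,z))$, with matrices $U$ and $V$.

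**Products.** For each $r$ there are $\eta_r\in(0,1)$ and a pointwise block $\Phi_r=V\sigma(U\,\cdot)$ with the following property. If $z_1,\dots,z_r$ are signals of constant modulus $1$ and $\|\tilde z_i-z_i\|\le\eta_r$, then
$$\|\Phi_r(1,\tilde z_1,\dots,\tilde z_r)-z_1\cdots z_r\|\le1/16.\tag{5}$$
Indeed, approximate the product within $1/32$ on the $r$-torus. Then choose $\eta_r$ small compared with the reciprocal of the Lipschitz constant of $\Phi_r$.

**Waveforms.** The Fourier coefficient of $\sigma(\cos2\pi\theta)$ at frequency $2j$ is $b_j=\frac{(-1)^{j+1}}{\pi(4j^2-1)}$. Let $g$ be a signal with $|\hat g(j)|\le B/(1+j^2)$, and let $\nu\in\mathbb N$. Define a filter by $\widehat W(2\nu j)=\hat g(j)/b_j$, with zero at all other frequencies. Then $\|W\|_2\le4\pi B$, and for every phase $\varphi$,
$$W\sigma\big(\cos2\pi(\nu\theta+\varphi)\big)=g(2\nu\theta+2\varphi).\tag{6}$$

**Chirps.** For $q\ge1$, let $\chi_q(x)=e(qx^2)$ on $[-\frac12,\frac12]$, extended periodically. Fresnel integrals are uniformly bounded, so completing the square gives $|\hat\chi_q(j)|\le Cq^{-1/2}$. Also $\chi_q$ is continuous and $\|\chi_q'\|\le2\pi q$. Hence its Fourier truncation $\tilde\chi_q$ to $|j|\le q/\eta$ satisfies $\|\tilde\chi_q-\chi_q\|\le\eta$.

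The signal $g=q^{-3/2}(1,\tilde\chi_q)$ therefore has $|\hat g(j)|\le C_\eta/(1+j^2)$. Projecting onto the frequencies $\pm\nu$ and then applying (6), we obtain a block with one ReLU layer that maps
$$\cos2\pi(\nu\theta+\varphi)\ \longmapsto\ q^{-3/2}\big(1,\tilde\chi_q(2\nu\theta+2\varphi)\big).\tag{7}$$
Its linear maps have norms at most $C_\eta$ and ranks at most $C_\eta q$.

If $j\ge0$ is an integer and $t=j/(2q)<1$, then
$$\chi_q(x+t)\overline{\chi_q(x)}=e(qt^2)\,e(jx)\quad\text{outside a set of measure }t,\tag{8}$$
because the identity holds on $[-\frac12,\frac12-t]$.

**Multipliers.** Let $Q$ be even, and set $q=16Q$, $j=Q/2$ and $t=1/64$. With $\eta=\eta_2$, put
$$\Psi(x)=\Phi_2\big(1,\tilde\chi_q(x+t),\overline{\tilde\chi_q(x)}\big).$$
By (5) and (8), $\Psi$ is within $1/16+2\sqrt t<1/2$ of $e(qt^2)e(jx)$ in $L^2$. Hence $|\hat\Psi(j)|\ge1/2$.

Translation and conjugation are equivariant real-linear isometries. So (7) followed by $\Phi_2$ yields $q^{-3/2}\Psi(2\nu\theta+2\varphi)$. Project onto the frequency $Q\nu$, multiply by $64/\hat\Psi(j)$, and take the real part. The resulting block has two ReLU layers and maps, exactly and for every $\varphi$,
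$$\cos2\pi(\nu\theta+\varphi)\ \longmapsto\ Q^{-3/2}\cos2\pi Q(\nu\theta+\varphi).\tag{9}$$
It has at most $C$ channels, and its linear maps have norms at most $C$ and ranks at most $CQ$.

### B.3 Proof of Lemma 4.6

Put $F_0=Q_0^s$, $\nu_i=F_0Q^i$ and $q=512sQ$. For digits $0\le r_i<Q_0$ and $0\le j_i<Q$, where $0\le i<s$, let
$$k=\sum_ir_iQ_0^i+\sum_i2\nu_ij_i .$$
These are $n$ distinct integers in $[0,2n)$. Put $t_i=j_i/(2q)$. The input $x_k$ has the channels
$$\cos2\pi F_0\theta,\qquad\cos2\pi\Big(F_0\theta+\frac{t_i}{2Q^i}\Big),\qquad e(r_iQ_0^i\theta)\qquad(0\le i<s).$$

For each $i$, take the first channel and the $i$-th shifted cosine. Apply (9) $i$ times to each, and then apply (7) with $\eta=\eta_{3s}$. This produces
$$1,\qquad\tilde\chi_q(2\nu_i\theta),\qquad\tilde\chi_q(2\nu_i\theta+t_i),$$
all multiplied by $Q^{-3i/2}q^{-3/2}$. It takes at most $2s-1$ ReLU layers.

The tones $e(r_iQ_0^i\theta)$, and signals that finish early, are carried through the remaining layers as $u=\sigma(u)-\sigma(-u)$. In every layer we restrict each carried signal to the at most $C_s\max(Q,Q_0)$ frequencies that it can contain.

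Scale all signals down to the common amplitude $a=Q^{-3(s-1)/2}q^{-3/2}$, conjugate the unshifted chirps, and apply $\Phi_{3s}$. By (5), the output is within $a/16$ of
$$a\prod_ie(r_iQ_0^i\theta)\,\chi_q(2\nu_i\theta+t_i)\,\overline{\chi_q(2\nu_i\theta)} .$$
By (8), this equals $a\zeta_ke(k\theta)$ outside a set of measure $\sum_it_i\le1/1024$. The total error is at most $a/16+2a/32=a/8$.

The $2s$ linear layers do not depend on the digits. Each has norm at most $C_s$ and rank at most $C_s\max(Q,Q_0)\le C_sn^{1/s}$, and vanishes on frequencies above $C_sn$. We have $\|W\|_F^2\le\operatorname{rank}(W)\|W\|_2^2$. Dividing the inputs, the layers and the final matrix by constants therefore gives all the norm bounds, and changes $a$ by a constant factor. ∎

### B.4 Completing the proof

Let $\kappa>0$ be small in terms of $s$. Put $n_0=\kappa\Lambda$ for infinite $H$, and $n_0=\kappa\Lambda/\ell^{4s+4}$ for finite $H$. We shatter $n\ge2^{-s}n_0$ inputs. We first do so on the rotation subgroup of $H$, with all Hilbert–Schmidt norms at most $R/\sqrt2$.

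**The case $n_0\le2^sF$.** This includes $\Lambda\le F$. Take $n=\lceil2^{-s}n_0\rceil$ and $x_k=e(k\theta)$ for $0\le k<n$. Lemma 4.5 with $l=0$ gives margin $\min\{1,R/\sqrt n\}/C$. This exceeds $\gamma$, because $n\le\max\{1,\kappa R^2/\gamma^2\}$ and $\gamma\le1/C_s$.

**The case $n_0>2^sF$.** Let $Q_0=\lfloor F^{1/s}\rfloor$, so that $2^{-s}F\le Q_0^s\le F$. Let $Q\ge2$ be the largest even integer with $n=(Q_0Q)^s\le n_0$. Then $n\ge2^{-s}n_0$ and $n^{1/s}\le R^2$.

Lemma 4.6 gives tones of amplitude $a\ge(F/n)^{3/2}/C_s$. On $\mathrm{SO}(2)$, since $n\le\kappa\Lambda$, Lemma 4.5 gives margin at least
$$\frac1{C_s}\min\Big\{\Big(\frac Fn\Big)^{3/2},\frac{RF^{3/2}}{n^2}\Big\}\ge\frac{\gamma}{C_s\kappa^{3/2}}>\gamma .$$

For $\mathrm C_N$, it remains to produce the same tones on the grid with error $1/4$. We have $n\le2\kappa N/\ell^{4s+4}$, so the layers of Lemma 4.6 vanish on frequencies above $N/3$. The same Fourier blocks thus define layers on $\mathrm C_N$ with the same norms.

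Let $S_\omega u$ be the restriction of $u(\cdot+\omega)$ to the grid, and let $g_l$ be the features of the discrete network on the input $S_\omega x_k$. Sampling commutes with the layers on signals of bandwidth $N/3$. Therefore
$$\|g_l-S_\omega h_l\|\le\|g_{l-1}-S_\omega h_{l-1}\|+\|S_\omega P_{>N/3}h_{l-1}\| .$$
For uniform $\omega\in\mathbb T$, we have $\mathbb E\|S_\omega u\|^2=\|u\|^2$. Minkowski's inequality and (1), applied on $\mathrm{SO}(2)$ at depth $2s+2$, give
$$\Big(\mathbb E\,\big\|Vg_{2s}-a\zeta_ke(k\omega)e(k\theta)\big\|^2\Big)^{1/2}\le\frac a8+2s(C\ell)^{4s+4}\,\frac{3n}N\Big(\frac Fn\Big)^{3/2}\le\frac a8+C_s\kappa a\le\frac a4 .$$
For each $k$, fix an $\omega$ for which the error is at most $a/4$. This choice does not involve the labels, so Lemma 4.5 applies as before.

**Reflections.** If $H\ne H_0$, run the network separately on the two left cosets of $H_0$, with the same input on each, and average the two outputs. Left translations permute these cosets and translate within them, so the layers are $H$-equivariant. Outputs, input norms, bandwidths and spectral norms are unchanged. Hilbert–Schmidt norms grow by at most $\sqrt2$.

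**The generalization gap.** Take $n=\mathrm{fat}_\gamma$ shattered inputs. Draw one uniformly, apply a Haar-random element of $H$, and attach an independent uniform label. Let $Z_i$ be the sum of the sample labels belonging to input $i$.

A network that fits the majority labels with margin $\gamma$ has $\mathcal L=\frac12$ and $\hat{\mathcal L}_\gamma=\frac12-\frac1{2m}\sum_i|Z_i|$. With $\mu=m/n$, we have $\mathbb EZ_i^2=\mu$ and $\mathbb EZ_i^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|Z_i|\ge\mu/\sqrt{1+3\mu}$. The expected gap is therefore at least
$$\frac1{2\sqrt{1+3\mu}}\ge\frac14\min\{1,\sqrt{n/m}\}.\qquad∎$$

## C Proof of Theorem 4.2

### C.1 Upper bounds

By Lemma 4.3, we may apply Lemma 4.4 with $K=F(24LA_\varepsilon^L/\gamma)^{1/(1+\varepsilon)}$. Hence
$$\alpha\le\frac{1+\lambda\log A_\varepsilon}{1+\varepsilon}\qquad(0\le\varepsilon<1/2).$$
For $\lambda\le1/2$, take $\varepsilon=(1-\lambda)/2$. Then $A_\varepsilon\le C/\lambda^2$, and $\alpha\le\frac23+C\lambda\log(1/\lambda)$.

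For $\lambda\ge1/2$, take $\varepsilon=1/(8C_0\lambda)\le1/4$. Then $\lambda\log A_\varepsilon\le4C_0\lambda\varepsilon^2=\varepsilon/2$, and $\alpha\le1-\varepsilon/3$.

### C.2 Chirps from deep networks

**Lemma C.1.** Let $p\ge2$ and $J,\nu\ge1$ be integers, let $q=2^J$, and let $\eta>0$. There is a block that maps, for every $\varphi$,
$$\cos2\pi(\nu\theta+\varphi)\ \longmapsto\ C_{p,\eta}^{-1}\,q^{-1-4/p}\big(1,\tilde\chi(2\nu\theta+2\varphi)\big),\qquad\|\tilde\chi-\chi_q\|\le\eta .$$
It has $2pJ+2$ ReLU layers, at most $C_\eta$ channels, and spectral norms at most $1$.

*Proof.* Let $x$ be $2\nu\theta+2\varphi$ reduced to $[-\frac12,\frac12]$. The periodic function $x^2$ has Fourier coefficients $O((1+j^2)^{-1})$. So (6) produces the signals $1$, $x^2$ and $x^2+3/(4q)$ with one ReLU layer. Applying $y\mapsto\cos2\pi qy$ to the last two gives the real and imaginary parts of $\chi_q(x)$. It therefore suffices to approximate this function pointwise on $[0,1]$, given a constant channel equal to $1$.

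Put $y_0=y$ and $y_i=|y_{i-1}-2^{-i}|\in[0,2^{-i}]$. Then $\cos2\pi qy=\cos2\pi qy_J$. Let $\phi=\pi/(2p)$ and $\mu=\cos^p\phi$. Since $\cos\phi\ge\exp(-\phi^2)$ for $\phi\le\pi/4$, we have $\mu\ge2^{-4/p}$.

We compute $\mu^iy_i$ from $\mu^{i-1}y_{i-1}$ as follows. Form the planar vector $v=(\mu^{i-1}(y_{i-1}-2^{-i}),0)$, which has length at most $2^{-i}$.

1. Project $v$ successively onto the half-planes of polar angles $[-t\phi,\pi-t\phi]$, for $t=1,\dots,p$. This fixes the ray of angle $0$. It turns the ray of angle $\pi$ to angle $\pi/2$ and shrinks it by the factor $\mu$.
2. Project successively onto the half-planes $[t\phi,\pi+t\phi]$, for $t=1,\dots,p$. This fixes the ray of angle $\pi/2$. It turns the ray of angle $0$ to angle $\pi/2$ and shrinks it by the factor $\mu$.

For either sign of the initial vector, the result is $(0,\mu^iy_i)$.

Each projection takes one ReLU layer. Rotate so that the half-plane is $\{v_1\ge0\}$, and add $2^{-i}$ times the constant channel to $v_2$, which makes it nonnegative. Apply $\sigma$, then undo the addition and the rotation.

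Apart from maps of norm $1$, the $i$-th fold uses $4p+1$ shears of norm at most $1+2^{-i}$. The product of the norms over all folds is thus at most $\exp(4p+1)$.

Finally, scale the constant channel to obtain $\mu^Jq^{-1}(1,qy_J)$, where $qy_J\in[0,1]$. Apply a fixed network with one hidden layer that approximates $\cos2\pi z$ within $\eta/2$ on $[0,1]$ and retains the constant channel. Rescaling every layer to norm at most $1$ costs a factor $C_{p,\eta}$, and $\mu^J\ge q^{-4/p}$. ∎

### C.3 Lower bounds

As in B.4, it suffices to treat $\mathrm{SO}(2)$. We repeat B.3 with two digits and inputs of bandwidth $1$. Let $Q$ be even, $q_0=1024Q$ and $q_1=2^J\ge1024$. For $0\le j_0<Q$ and $0\le j_1<q_1/1024$, put $t_i=j_i/(2q_i)$. The input channels are
$$\cos2\pi\theta,\qquad\cos2\pi(\theta+t_0/2),\qquad\cos2\pi\big(\theta+t_1/(2Q)\big).$$

Apply (7) with $q_0$ to the first and second channels. Apply (9), followed by Lemma C.1 with $q_1$, to the first and third. Use $\eta=\eta_4$ in both cases. The signals that finish early are stored as their positive and negative parts, which pass through identity layers without loss.

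Equalize the amplitudes, conjugate the unshifted chirps, and apply $\Phi_4$. Since $t_0+t_1\le1/1024$, this produces tones at the distinct frequencies $2j_0+2Qj_1$ with error $1/8$. By Lemma 4.5, at every depth $L\ge2pJ+7$ we shatter $Q2^J/1024$ inputs with margin
$$C_p^{-1}\,Q^{-3/2}\,2^{-J(1+4/p)} .$$

Choose $\beta>0$ with $3p\beta\le\lambda$ and $\beta(1+4/p)<1$, and let $J=\lfloor\beta\log_2(1/\gamma)\rfloor$. Since $2/\log2<3$, the depth condition holds for small $\gamma$. Taking the largest even $Q$ for which the margin exceeds $\gamma$ gives
$$\alpha\ge\beta+\frac23\Big(1-\beta\Big(1+\frac4p\Big)\Big)=\frac23+\frac\beta3\Big(1-\frac8p\Big).$$

For $\lambda\le1/2$, take $p=16$ and $\beta=\lambda/48$, which gives $\alpha\ge\frac23+\lambda/288$. For $\lambda\ge48$, take $p=\lfloor\lambda/3\rfloor$ and $\beta=1-4/p$, which gives $\alpha\ge1-4/p\ge1-C/\lambda$. For $1/2\le\lambda\le48$, the bound $\alpha\ge1-C/\lambda$ is trivial once $C\ge48$. ∎
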